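# Short Proofs of the Direct and Converse Theorems for Signals with Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a $k$-sparse vector in dimension $N$, with non-zero elements from a finite alphabet, observed in Gaussian noise of variance $\sigma^2/\log(N/k)$. Takeuchi proved that the maximum likelihood estimator has vanishing square error below one noise threshold. He also proved that no estimator improves asymptotically on the zero estimator above a second threshold, provided that $k$ grows slowly enough. Short elementary proofs of both theorems are given. The direct theorem follows by pairing false positions with missed positions and applying the Cauchy–Schwarz inequality. The converse theorem follows because the posterior mean has the same ordering as the observations and has $1$-norm of order $k$. The proofs require only $N/k\to\infty$, which removes the growth restriction from the converse. They also determine the limiting minimum square error at every noise level.

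## I. Introduction

### A. Motivation

Consider the recovery of a sparse vector $\boldsymbol x\in\mathbb R^N$ from the output of an additive white Gaussian noise channel,

$$
\boldsymbol y=\boldsymbol x+\boldsymbol\omega,\qquad 
\boldsymbol\omega\sim\mathcal N(\boldsymbol 0,s^2\boldsymbol I_N),\qquad 
s^2=\frac{\sigma^2}{\log(N/k)}, \tag{1}
$$

where $\sigma>0$ is fixed and $1\le k<N$. For a fixed finite alphabet $\mathcal U\subset\mathbb R\setminus\{0\}$, let $\mathcal X$ be the set of vectors with exactly $k$ non-zero elements, all in $\mathcal U$. The signal $\boldsymbol x$ is uniform on $\mathcal X$ and independent of $\boldsymbol\omega$. The square error of an estimator $\hat{\boldsymbol x}(\boldsymbol y)$ means $k^{-1}\mathbb E[\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol y)\|_2^2]$. The smallest and largest magnitudes in $\mathcal U$ are written $u_{\min}$ and $u_{\max}$.

Motivated by denoisers for message-passing algorithms [2], Takeuchi [1] studied this model in the limit $N\to\infty$ with $\log k/\log N\to\gamma\in[0,1)$. He obtained two theorems.

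- The maximum likelihood (ML) estimator has vanishing square error for $\sigma^2<u_{\min}^2/2$. The proof divides the error patterns into types, applies Gallager's bound to each type, and optimizes a reliability function.
- No estimator is asymptotically better than zero for $\sigma^2>u_{\max}^2/2$, if $\gamma$ lies below an explicit constant smaller than $1/2$. The proof bounds a Kullback–Leibler divergence by truncation and Hall's marriage theorem. An auxiliary channel then converts this into a bound on the square error.

The critical amplitude $s\sqrt{2\log(N/k)}=\sqrt2\,\sigma$ is classical in sparse minimax estimation [3], and several routes to lower bounds at this amplitude are known. One places a single spike in each of $k$ blocks and analyzes the likelihood ratios within a block [4, Ch. 8], [5]. Zhang [6] treated a uniformly random support with equal non-zero values. Other routes are information-theoretic. For Gaussian additive models with signals of constant norm, Niles-Weed and Zadik [7] combined a conditional second moment method with the relation between mutual information and square error. For binary signals, Hou and Liu [8] recently used that relation to deduce a converse from a direct theorem, which they proved by Chernoff and union bounds.

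The closest precedent for the converse argument below is due to Butucea, Mammen, Ndaoud, and Tsybakov [9, Proposition 3 and Theorem 4]. They showed that the Bayes support selector for Hamming loss chooses only among the $k$ largest likelihood ratios, and deduced a lower bound in terms of ranks. This paper uses a quantitative counterpart for the posterior mean: its element at the $r$th largest observation is at most $ku_{\max}/r$. This inequality holds for every alphabet, with any signs and amplitudes. It makes block reductions, estimates for sums of likelihood ratios, and information measures unnecessary.

### B. Contributions

The main contribution is a short, self-contained proof of each of the next two theorems. Put

$$
\tau=\sqrt2\,\sigma .
$$

All limits are taken along an arbitrary sequence with $N/k\to\infty$. This includes the limit in [1] for every $\gamma\in[0,1)$, and $k$ may remain bounded.

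**Theorem 1 (Achievability).** *Suppose $\sigma^2<u_{\min}^2/2$. For all $1\le k<N$ and all $\boldsymbol x\in\mathcal X$, the ML estimator satisfies*

$$
\frac1k\mathbb E\bigl[\|\boldsymbol x-\hat{\boldsymbol x}_{\rm ML}\|_2^2\bigm|\boldsymbol x\bigr]
\le\frac{8\sigma^2}{(1-\tau/u_{\min})^2\log(N/k)}. \tag{2}
$$

*In particular, its square error tends to zero.*

**Theorem 2 (Converse).** *Suppose $\sigma^2>u_{\max}^2/2$. Every sequence of estimators $\hat{\boldsymbol x}(\boldsymbol y)\in\mathbb R^N$ satisfies*

$$
\liminf\frac1k\Bigl(\mathbb E[\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol y)\|_2^2]-\mathbb E[\|\boldsymbol x\|_2^2]\Bigr)\ge0. \tag{3}
$$

Theorem 1 is [1, Theorem 1] with an explicit rate. Theorem 2 is [1, Theorem 2] without its condition on $\gamma$.

The lower bound behind Theorem 2 is also tight between the two thresholds, where [1] gives no converse. Let $U$ be uniform on $\mathcal U$.

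**Theorem 3 (Minimum Square Error).** *For every $\sigma>0$,*

$$
\lim\,\min_{\hat{\boldsymbol x}}\frac1k\mathbb E[\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol y)\|_2^2]
=\mathbb E[U^2\,1(|U|<\tau)]+\frac{\tau^2}{2}\,\mathbb P(|U|=\tau). \tag{4}
$$

*Hard thresholding at $\tau$ attains this limit.*

The first term in (4) is the limiting error reported for the separable Bayesian estimator of [2] in [1, Theorem 3]. That formula must exclude the finitely many $\sigma$ with $\mathbb P(|U|=\tau)>0$, at which it would fall below (4). The factor $1/2$ in the second term matches the boundary value of the multiple testing risk in [5, Theorem 1]. For related results on discrete alphabets in generalized linear models, see [10].

### C. Organization

Section II proves Theorem 1 and Section III proves Theorem 2. The two sections are independent of each other. Section IV contains concluding remarks. Theorem 3, which neither proof uses, is proved in the Appendix.

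### D. Notation

Logarithms are natural, $1(\cdot)$ is an indicator, and $\mathcal S_{\boldsymbol x}=\{n:x_n\ne0\}$. The standard Gaussian density is $\phi$, and $Q(z)=\int_z^\infty\phi(v)\,dv$. Put $a=\tau/s=\sqrt{2\log(N/k)}$, so that $s\to0$ and $a\to\infty$. Every Gaussian tail estimate below comes from the identity

$$
\phi(a+z)=\frac kN\,e^{-az}\phi(z),\qquad z\in\mathbb R, \tag{5}
$$

which holds because $e^{-a^2/2}=k/N$.

## II. Direct Part

### A. Maximum Likelihood Estimation

The ML estimator $\hat{\boldsymbol x}_{\rm ML}$ is a point of $\mathcal X$ nearest to $\boldsymbol y$, with ties broken by any rule. Write $\boldsymbol e=\hat{\boldsymbol x}_{\rm ML}-\boldsymbol x$. Expanding $\|\boldsymbol y-\hat{\boldsymbol x}_{\rm ML}\|_2^2\le\|\boldsymbol y-\boldsymbol x\|_2^2$ gives the usual basic inequality for least squares,

$$
\|\boldsymbol e\|_2^2\le2\boldsymbol\omega^{\rm T}\boldsymbol e. \tag{6}
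$$

The true and estimated supports both have size $k$. Hence the false positions $n\in\mathcal S_{\hat{\boldsymbol x}_{\rm ML}}\setminus\mathcal S_{\boldsymbol x}$ can be paired one-to-one with the missed positions $n'\in\mathcal S_{\boldsymbol x}\setminus\mathcal S_{\hat{\boldsymbol x}_{\rm ML}}$. In each pair $|e_{n'}|\ge u_{\min}$, so that $2u_{\min}|e_n|\le e_n^2+e_{n'}^2$. Summing over the pairs yields

$$
2u_{\min}\sum_{n\notin\mathcal S_{\boldsymbol x}}|e_n|\le\|\boldsymbol e\|_2^2. \tag{7}
$$

### B. Proof of Theorem 1

We split the noise outside the support at the level $\tau$, a device familiar from Gaussian width bounds for $\ell_1$ minimization [11]. Fix $\boldsymbol x$ and define

$$
r_n=\begin{cases}|\omega_n|&\text{for }n\in\mathcal S_{\boldsymbol x},\\ \max\{|\omega_n|-\tau,0\}&\text{for }n\notin\mathcal S_{\boldsymbol x}.\end{cases}
$$

By (6), (7), and the Cauchy–Schwarz inequality,

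$$
\|\boldsymbol e\|_2^2
\le2\tau\sum_{n\notin\mathcal S_{\boldsymbol x}}|e_n|+2\sum_{n=1}^Nr_n|e_n|
\le\frac{\tau}{u_{\min}}\|\boldsymbol e\|_2^2+2\|\boldsymbol r\|_2\|\boldsymbol e\|_2 .
$$

The assumption of the theorem is $\tau<u_{\min}$. Therefore

$$
\|\boldsymbol e\|_2^2\le\frac{4\|\boldsymbol r\|_2^2}{(1-\tau/u_{\min})^2}. \tag{8}
$$

On the support, $\mathbb E[r_n^2]=s^2$. Outside the support, (5) gives

$$
\mathbb E[r_n^2]=2s^2\int_0^\infty z^2\phi(a+z)\,dz\le\frac kN\,s^2 .
$$

Thus $\mathbb E[\|\boldsymbol r\|_2^2]\le2ks^2$, and taking the expectation of (8) proves (2). ∎

## III. Converse Part

### A. Proof Overview

The posterior mean $\boldsymbol m=\boldsymbol m(\boldsymbol y)=\mathbb E[\boldsymbol x\mid\boldsymbol y]$ minimizes the square error, so no other estimator needs to be considered. Since it is an average of points of $\mathcal X$,

$$
\|\boldsymbol m\|_1\le ku_{\max}\qquad\text{for every }\boldsymbol y. \tag{9}
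$$

The first step shows that $\boldsymbol m$ is ordered like $\boldsymbol y$. The second step counts noise samples. The observation of a positive signal element below $\tau$ is typically exceeded by far more than $k$ samples of pure noise. Each of those positions receives an estimate at least as large as that of the signal element, so (9) forces this estimate to be small.

### B. Order Preservation

The first step is a standard transposition argument. See [12] for the general theory of such inequalities.

**Lemma 1.** *If $y_j\ge y_i$, then $m_j\ge m_i$.*

*Proof.* The posterior probability $p(\boldsymbol v\mid\boldsymbol y)$ of $\boldsymbol v\in\mathcal X$ is proportional to $\exp\{(\boldsymbol v^{\rm T}\boldsymbol y-\|\boldsymbol v\|_2^2/2)/s^2\}$. Let $\boldsymbol v'$ be $\boldsymbol v$ with elements $i$ and $j$ exchanged. The map $\boldsymbol v\mapsto\boldsymbol v'$ is a bijection of $\mathcal X$, so

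$$
\begin{aligned}
2(m_j-m_i)&=\sum_{\boldsymbol v\in\mathcal X}(v_j-v_i)\bigl\{p(\boldsymbol v\mid\boldsymbol y)-p(\boldsymbol v'\mid\boldsymbol y)\bigr\}\\
&=\sum_{\boldsymbol v\in\mathcal X}(v_j-v_i)\bigl\{e^{(v_j-v_i)(y_j-y_i)/s^2}-1\bigr\}\,p(\boldsymbol v'\mid\boldsymbol y).
\end{aligned}
$$

Every term is non-negative when $y_j\ge y_i$. ∎

### C. Square Error

**Lemma 2.** *For every $t\in\mathbb R$ and every estimator,*

$$
\frac1k\mathbb E[\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol y)\|_2^2]
\ge\mathbb E\!\left[U^2\,Q\!\left(\frac{|U|-t}{s}\right)\right]-\frac{2u_{\max}^2\,k}{(N-k)\,Q(t/s)}. \tag{10}
$$

*Proof.* It suffices to treat $\hat{\boldsymbol x}=\boldsymbol m$. Condition on $\boldsymbol x$ and consider an index $i$ with $x_i>0$. Let $R$ be the number of indices $j\notin\mathcal S_{\boldsymbol x}$ with $y_j=\omega_j\ge t$.

If $y_i\le t$, Lemma 1 gives $m_j\ge m_i$ at these $R$ indices. Counting $i$ as well, we obtain $(R+1)m_i\le ku_{\max}$ from (9). Since $(x_i-m_i)^2\ge x_i^2-2x_im_i$, it follows that

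$$
(x_i-m_i)^2\ge x_i^2\,1(y_i\le t)-\frac{2ku_{\max}^2}{R+1}. \tag{11}
$$

This also holds for $y_i>t$, because the right-hand side is then negative.

The count $R$ is binomial with $N-k$ trials and success probability $q=Q(t/s)$. Integrating its generating function, as in [13], gives

$$
\mathbb E\!\left[\frac1{R+1}\right]=\int_0^1\mathbb E[(1-z)^R]\,dz=\int_0^1(1-qz)^{N-k}\,dz\le\frac1{(N-k)q}.
$$

The expectation of (11) therefore yields

$$
\mathbb E[(x_i-m_i)^2\mid\boldsymbol x]\ge x_i^2\,Q\!\left(\frac{|x_i|-t}{s}\right)-\frac{2ku_{\max}^2}{(N-k)q}. \tag{12}
$$

For $x_i<0$, apply the same argument to $-\boldsymbol x,-\boldsymbol y,-\boldsymbol m$. This change of sign preserves (9), the conclusion of Lemma 1, and the law of the noise, so (12) holds again. Summing (12) over $i\in\mathcal S_{\boldsymbol x}$, averaging over $\boldsymbol x$, and dividing by $k$ proves (10). ∎

*Proof of Theorem 2.* Fix any $\epsilon>0$ and take $t=\tau-\epsilon s$ in (10). By (5),

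$$
\frac Nk\,Q(t/s)=\frac Nk\,Q(a-\epsilon)\ge\int_0^\epsilon e^{az}\phi(z)\,dz\to\infty, \tag{13}
$$

so the last term in (10) tends to zero. The assumption of the theorem is $u_{\max}<\tau$. Hence $(|u|-t)/s\to-\infty$ for every $u\in\mathcal U$, and the first term on the right of (10) tends to $\mathbb E[U^2]=k^{-1}\mathbb E[\|\boldsymbol x\|_2^2]$. This proves (3). ∎

## IV. Conclusions

Both theorems of [1] follow from the behavior of the noise near the single level $\tau=\sqrt2\,\sigma$. The part of the noise in excess of $\tau$ has expected energy $o(k)$, and this controls the ML estimator when all amplitudes exceed $\tau$. A level slightly below $\tau$ is exceeded by far more than $k$ noise samples, and order preservation then prevents the posterior mean from recovering smaller amplitudes. Neither argument depends on how fast $N/k$ diverges.

## Appendix: Proof of Theorem 3

For the lower bound, take $t=\tau-\epsilon s$ in (10). The limit (13) holds for every $\sigma>0$, so the right-hand side of (10) tends to

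$$
\mathbb E[U^2\,1(|U|<\tau)]+Q(\epsilon)\,\tau^2\,\mathbb P(|U|=\tau).
$$

Letting $\epsilon\downarrow0$ gives the lower bound in (4).

For the upper bound, let $\hat x_n=y_n1(|y_n|>\tau)$. On the support,

$$
(x_n-\hat x_n)^2\le\omega_n^2+x_n^2\,1(|y_n|\le\tau),\qquad
\mathbb P(|y_n|\le\tau\mid\boldsymbol x)\le Q\!\left(\frac{|x_n|-\tau}{s}\right).
$$

Each position outside the support has expected error $2\int_0^\infty(\tau+sz)^2\phi(a+z)\,dz$. Adding these contributions and using (5), we obtain

$$
\frac1k\mathbb E[\|\boldsymbol x-\hat{\boldsymbol x}\|_2^2]
\le s^2+\mathbb E\!\left[U^2\,Q\!\left(\frac{|U|-\tau}{s}\right)\right]+2\int_0^\infty(\tau+sz)^2e^{-az}\phi(z)\,dz .
$$

The first term tends to zero, and so does the integral by dominated convergence. Since $Q(0)=1/2$, the middle term tends to the right-hand side of (4). ∎
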